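# Branching trajectories of the generalized FB neural network for convex programs with second-order cone constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural network; Generalized FB function; Nonuniqueness; Second-order cone

## Abstract

This paper asks whether the generalized Fischer–Burmeister neural network, with parameter $p\in(1,4)$, is determined by its initial state. For a given product of second-order cones, we prove that trajectories are unique for all smooth convex programs and all initial states if and only if $p=2$ or the cone is polyhedral. In every other case, almost every convex quadratic program with sufficiently many variables has a state that emits a continuum of trajectories. At the simplest singular states, the order $k$ of contact with the singular set gives a sharp threshold: the trajectory is locally unique if $k|p-2|<1$, and it branches if $k|p-2|>1$ and the state is repelling. For each $p\ne2$ we also construct a convex quadratic program in which two trajectories from one state converge to different optimal solutions. A smoothing variable restores uniqueness, and two examples exhibit the branching in small problems.

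## 1. Introduction

We consider the convex program with second-order cone constraints (SOCP)

$$\min\ f(x)\quad\text{s.t.}\quad Ax=b,\quad -g(x)\in\mathcal K. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$, the function $f:\mathbb R^n\to\mathbb R$ is convex, $g:\mathbb R^n\to\mathbb R^l$ is $\mathcal K$-convex, and

$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_N},\qquad \mathcal K^q=\{(z_1,z_2)\in\mathbb R\times\mathbb R^{q-1}:\|z_2\|\le z_1\},$$

with $\mathcal K^1=\mathbb R_+$. The cone is polyhedral exactly when all $n_i\le2$. We assume throughout that $f$ and $g$ are smooth ($C^\infty$), so no irregularity comes from the data.

Such problems are common in engineering [1], and some of them, such as grasping force optimization, must be solved in real time [8]. The neural network approach encodes the KKT conditions in an energy function and lets a differential equation drive the energy down.

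Networks for SOCP were built from the Fischer–Burmeister (FB) function and the cone projection in [8,12], and from a smoothed natural residual in [9]. The generalized FB function replaces the exponent $2$ by a parameter $p$. It was used for nonlinear complementarity problems in [2]. Pan, Kum, Lim and Chen [11] proved that its merit function on a second-order cone is $C^1$ for $1<p<4$. On this basis, Miao, Chen and Ko [10] introduced the network studied here and treated $p$ as a tuning parameter.

Our question is whether the initial state determines the trajectory of this network, or at least the solution it returns. For $p=2$ it does, since the gradient is locally Lipschitz [3]. Uniqueness is asserted for all $p\in\{\frac32,2,\frac52,3,\frac72\}$ in [10, Theorem 4.1(a)], by reference to the argument of [12] for the FB network. We show that this assertion fails for each of the four values other than $2$. More precisely, we prove the following for $1<p<4$.

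- At the simple singular states of Definition 3.1, contact of order $k$ gives local uniqueness if $k|p-2|<1$. If $k|p-2|>1$ and the state is repelling, it emits a continuum of trajectories (Theorems 4.1 and 4.2).
- If $p\neq2$ and $\mathcal K$ is not polyhedral, branching states exist for almost every convex quadratic program with $n\ge(2k+1)l$, where $k$ is any integer with $k|p-2|>1$ (Theorem 4.3 and Remark 4.2).
- Uniqueness holds for all problems over $\mathcal K$ exactly when $p=2$ or $\mathcal K$ is polyhedral (Theorem 4.4).
- For each $p\ne2$ there is a problem in which two branches converge to different optimal solutions (Theorem 4.5).

A Hölder singularity alone does not force branching. On the orthant the gradient is not locally Lipschitz when $p<2$, yet trajectories are unique. In the general theory of differential equations, transversality is known to restore uniqueness (see Cid and Tojo [4]), and Theorem 4.1 applies that idea to tangencies of higher order. Nonuniqueness at isolated singular points is studied in [5]. Our barrier argument is a form of Ważewski's topological method [7].

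Section 2 collects the background. Section 3 describes the network near its singular states, and Section 4 contains the main results. Examples are given in Section 5, and Section 6 concludes.

## 2. Preliminaries

A *trajectory* is a $C^1$ solution of a differential equation, taken forward in time. We write $a\asymp b$ when $a/b$ lies between two positive constants. The next lemma produces many trajectories from one point.

**Lemma 2.1.** *Let $\bar\xi$ be a $C^1$ curve on $[0,\tau]$. Let $r_0$ and $r_1<r_2$ be positive $C^1$ functions on $(0,\tau]$ that tend to $0$ as $t\downarrow0$, and put*

$$T(t)=\{(\xi,\nu):\|\xi-\bar\xi(t)\|\le r_0(t),\ \|\nu\|\le r_2(t)\}.$$

*Let $V=(V_\xi,V_\nu)$ be a continuous vector field near the closure of $\bigcup_tT(t)$. Suppose that, on $T(t)$ for every $t\in(0,\tau]$,*

$$\begin{aligned}&\|V_\xi-\dot{\bar\xi}\|<\dot r_0,\\ &\langle\nu,V_\nu\rangle>r_1\dot r_1\quad\text{if }\|\nu\|=r_1,\\ &\langle\nu,V_\nu\rangle<r_2\dot r_2\quad\text{if }\|\nu\|=r_2.\end{aligned}\tag{2}$$

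*Then for every $\nu^*$ with $\|\nu^*\|\le r_1(\tau)$, some trajectory of $V$ starts at $(\bar\xi(0),0)$, lies in $T(t)$ for $0<t\le\tau$, and satisfies $\nu(\tau)=\nu^*$.*

**Proof.** Fix $t_0\in(0,\tau)$. By compactness, there is a smooth field within distance $t_0$ of $V$ that satisfies (2) for $t_0\le t\le\tau$. For $\|\eta\|\le r_1(t_0)$, let $(\xi,\nu)(t;\eta)$ be its solution through $(\bar\xi(t_0),\eta)$ at time $t_0$.

The first and third inequalities keep this solution in $T(t)$. If $\|\eta\|=r_1(t_0)$, the second gives $\|\nu(t;\eta)\|>r_1(t)$ for $t>t_0$. By homotopy in $t$, the map $\eta\mapsto\nu(\tau;\eta)$ has Brouwer degree one at $0$. It has the same degree at $\nu^*$, because the image of the boundary sphere misses the closed ball of radius $r_1(\tau)$. Hence it attains $\nu^*$. Now let $t_0\downarrow0$ and apply the Arzelà–Ascoli theorem. □

We next recall the spectral factorization. For a unit vector $\omega\in\mathbb R^{q-1}$, put $e(\omega)=\frac12(1,\omega)$, and let $\mathbf e=(1,0)$. Then

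$$e(\omega)+e(-\omega)=\mathbf e,\qquad\langle e(\omega),e(\omega')\rangle=\tfrac14(1+\omega^T\omega').$$

Every $z=(z_1,z_2)$ has the form $\beta e(\omega)+\lambda e(-\omega)$, where the spectral values $\beta,\lambda$ are the numbers $z_1\pm\|z_2\|$. A scalar function $\varphi$ acts by $\varphi(z)=\varphi(\beta)e(\omega)+\varphi(\lambda)e(-\omega)$. For $q=1$ all operations are the scalar ones. The generalized FB function and its merit function are

$$\phi_p(z,s)=(|z|^p+|s|^p)^{1/p}-z-s,\qquad\psi_p=\tfrac12\|\phi_p\|^2.$$

We call $z$ *invertible* if its spectral values are nonzero. The function $\psi_p$ is smooth near every pair of invertible vectors. We write $z\preceq w$ for $w-z\in\mathcal K^q$.

**Lemma 2.2.** *Let $p>1$.*

(a) *$\phi_p(z,s)=0$ if and only if $z,s\in\mathcal K^q$ and $z^Ts=0$. If $p<4$, then $\psi_p$ is $C^1$.*

(b) *$\nabla\psi_2$ is globally Lipschitz.*

(c) *If $0\preceq z\preceq w$ and $0<r\le1$, then $z^r\preceq w^r$.*

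(d) *Let $\varphi(t)=t^{1/p}$ and $w=w_+e(\omega)+w_-e(-\omega)\in\operatorname{int}\mathcal K^q$. The Jacobian $J(w)$ of $w\mapsto w^{1/p}$ is symmetric, and $J(w)e(\pm\omega)=\varphi'(w_\pm)e(\pm\omega)$. If $w_+\ne w_-$, it acts on the orthogonal complement of these two vectors as multiplication by $(\varphi(w_+)-\varphi(w_-))/(w_+-w_-)$.*

**Proof.** See [11] for (a) and (c), [3] for (b), and [6] for (d). □

## 3. The generalized FB neural network near singular states

Write $u=(x,y,z)$, $s=-g(x)$ and $L=\nabla f(x)-A^Ty+\nabla g(x)z$. Superscripts denote the blocks of $z$ and $s$. The network of [10], with unit time scale, is

$$\dot u=-\nabla\Psi_p(u),\qquad\Psi_p(u)=\tfrac12\|Ax-b\|^2+\tfrac12\|L\|^2+\sum_{i=1}^N\psi_p(z^i,s^i). \tag{3}$$

Unless stated otherwise, $1<p<4$. Trajectories exist by Peano's theorem. They extend to $[0,\infty)$, because $\int_0^t\|\dot u\|^2\le\Psi_p(u(0))$ gives

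$$\|u(t)-u(0)\|\le\sqrt{t\,\Psi_p(u(0))}. \tag{4}$$

**Definition 3.1.** Let $q=n_1\ge3$. A state $u_0$ is a *simple singular state* if $z^i$ and $s^i$ are invertible for all $i\ge2$ and one of the following holds:

- **(S1)** $1<p<2$, $s^1$ is invertible, and $z^1=\beta e(\omega)$ with $\beta\ne0$;
- **(S2)** $2<p<4$, $s^1=\alpha e(\omega)$ and $z^1=\beta e(\omega)$ with $\alpha\beta\ne0$.

Near such a state we write $z^1=\beta e(\omega_z)+\lambda_ze(-\omega_z)$. In case (S2) we also write $s^1=\alpha e(\omega_s)+\lambda_se(-\omega_s)$. All these quantities are smooth functions of $u$, with $\lambda_z=\lambda_s=0$ and $\omega_z=\omega_s=\omega$ at $u_0$. Put $w=|z^1|^p+|s^1|^p$, and define $h$, $\Delta$ and $\varrho$ as follows.

| | $h$ | $\Delta$ | $\varrho$ |
|---|---|---|---|
| (S1) | $\lambda_z$ | $\lambda_z^2$ | $\lvert\lambda_z\rvert$ |
| (S2) | $(\lambda_z,\lambda_s,\omega_z-\omega_s)$ | $\lVert\omega_z-\omega_s\rVert^2$ | smaller spectral value of $w^{1/p}$ |

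The singular set near $u_0$ is $\{h=0\}$. In case (S1) we also need the number

$$\kappa=\langle\phi_p(z^1,s^1),J(w)e(-\omega)\rangle,\quad\text{evaluated at }u_0.$$

**Lemma 3.1.** *Near a simple singular state there is a smooth function $\Psi^0$, defined in the proof, such that $X=-\nabla\Psi^0$ satisfies*

$$-\nabla\Psi_p=X+M\nabla\Delta+O(\varrho), \tag{5}$$

*where $M\nabla\Delta$ is read as $0$ when $\varrho=0$. In case (S1), $M=-\frac p2(\kappa+o(1))\varrho^{p-2}$ as $u\to u_0$. In case (S2), there is a positive continuous function $\chi$ with*

$$\varrho^p=|\lambda_z|^p+|\lambda_s|^p+\chi\Delta,\qquad M=\frac{\chi}{2p}\,\frac{\lambda_z+\lambda_s-\varrho}{\varrho^{p-1}}. \tag{6}$$

*In both cases $\Psi_p$ is $C^2$ where $h\ne0$, and*

$$\nabla^2\Psi_p=O(\|h\|^{-|p-2|}),\qquad\nabla\Psi_p+X=O(\|h\|^{\vartheta}), \tag{7}$$

*where $\vartheta=p-1$ in case (S1) and $\vartheta=4/p-1$ in case (S2).*

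**Proof.** *Case (S1).* Put $\mu=|\lambda_z|^p$. Then $w=|s^1|^p+|\beta|^pe(\omega_z)+\mu e(-\omega_z)$ lies in the interior of the cone. Treating $\mu$ as an independent variable, we obtain $\Psi_p(u)=F(u,|\lambda_z|^p)$, with $F$ smooth and $\partial_\mu F(u_0,0)=\kappa$. Take $\Psi^0=F(\cdot,0)$. All the claims follow from the chain rule, since $\nabla\mu=\frac p2\varrho^{p-2}\nabla\Delta$.

*Case (S2).* Put $\mu=(\mu_z,\mu_s)=(|\lambda_z|^p,|\lambda_s|^p)$, which is a $C^2$ function of $u$, and let

$$P_z=|\beta|^p-\mu_z,\quad P_s=|\alpha|^p-\mu_s,\quad v=P_z\omega_z+P_s\omega_s,\quad\hat\omega=v/\|v\|.$$

Then $w=(\mu_z+\mu_s)\mathbf e+P_ze(\omega_z)+P_se(\omega_s)$ has spectral values $\mu_z+\mu_s+\frac12(P_z+P_s\pm\|v\|)$. Since $\|v\|^2=(P_z+P_s)^2-P_zP_s\Delta$, the first identity in (6) holds with

$$\chi=\frac{P_zP_s}{2(P_z+P_s+\|v\|)}.$$

Write $w^{1/p}=Re(\hat\omega)+\varrho e(-\hat\omega)$. We have $2\langle e(-\hat\omega),z^1+s^1\rangle=\lambda_z+\lambda_s+E$, where

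$$E=\tfrac14(\beta-\lambda_z)\|\hat\omega-\omega_z\|^2+\tfrac14(\alpha-\lambda_s)\|\hat\omega-\omega_s\|^2=O(\Delta)=O(\varrho^p).$$

The quantities $R,\hat\omega,\chi,E$ are smooth in $(u,\mu)$. Expanding the square gives

$$\Psi_p=F(u,\mu)+\tfrac14\varrho^2-\tfrac12\varrho(\lambda_z+\lambda_s+E), \tag{8}$$

where $F$ is obtained from $\Psi_p$ by replacing $\psi_p(z^1,s^1)$ with $\frac12\|Re(\hat\omega)-z^1-s^1\|^2$. The function $F$ is smooth, and we take $\Psi^0=F(\cdot,0)$.

Now $\varrho^p$ is $C^2$, $\nabla\mu=O(\varrho^{p-1})$, and $\nabla\Delta=O(\Delta^{1/2})=O(\varrho^{p/2})$. Hence, where $\varrho>0$,

$$\nabla\varrho=\frac\chi p\varrho^{1-p}\nabla\Delta+O(1)=O(\varrho^{1-p/2}),\qquad\nabla^2\varrho=O(\varrho^{1-p}).$$

Since $\lambda_z+\lambda_s+E=O(\varrho)$, differentiating (8) gives (5) and the formula for $M$. It also gives $\nabla\Psi_p+X=O(\varrho^{2-p/2})$ and $\nabla^2\Psi_p=O(\varrho^{2-p})$. These imply (7), because $c\|h\|\le\varrho\le C\|h\|^{2/p}$ by (6). Finally, the last two terms of (8) are $O(\|h\|^{4/p})$ with $4/p>1$, so their gradient vanishes where $\varrho=0$. □

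**Definition 3.2.** The *reference trajectory* of a simple singular state $u_0$ is the smooth solution $\bar u$ of $\dot u=X(u)$, $u(0)=u_0$. Let $k\ge1$ be an integer.

(a) The state has *contact order* $k$ if $\|h(\bar u(t))\|\asymp t^k$ as $t\downarrow0$.

(b) In case (S1), the state is *repelling of order* $k$ if $\kappa<0$ and $h(\bar u(t))=O(t^k)$. In case (S2), it is *repelling of order* $k$ if $h(\bar u(t))=(a_z,a_s,0)t^k+O(t^{k+1})$ with $a_z,a_s>0$.

The next lemma shows that $\kappa<0$ does occur. The choice of $\omega$ in it requires $q\ge3$.

**Lemma 3.2.** *Let $1<p<2$, let $s^*=(s_1^*,s_2^*)\in\operatorname{int}\mathcal K^q$ with $s_2^*\ne0$, and let $\omega$ be a unit vector orthogonal to $s_2^*$. Then*

$$\kappa_0:=\langle e(\omega),J((s^*)^p)e(-\omega)\rangle>0.$$

*Moreover, $\kappa<0$ whenever $z^1=\beta e(\omega)$ with $\beta>0$ small and $s^1$ is close to $s^*$.*

**Proof.** Let $w_+\ne w_-$ be the spectral values of $(s^*)^p$. By Lemma 2.2(d),

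$$4\kappa_0=\frac{\varphi'(w_+)+\varphi'(w_-)}2-\frac1{w_+-w_-}\int_{w_-}^{w_+}\varphi'(t)\,dt.$$

This is positive because $\varphi'$ is strictly convex. Since $\phi_p(\beta e(\omega),s^1)=-\beta e(\omega)+O(\beta^p)$, we have $\kappa/\beta\to-\kappa_0$ as $\beta\downarrow0$ and $s^1\to s^*$. □

## 4. Uniqueness analysis

We begin with the two sides of the threshold $k|p-2|=1$.

**Theorem 4.1.** *If a simple singular state has contact order $k$ and $k|p-2|<1$, then all trajectories of (3) starting there coincide on some interval $[0,\tau]$ with $\tau>0$.*

**Proof.** For such a trajectory $u$, let $r(t)=\max_{[0,t]}\|u-\bar u\|$. By (7), for small $t$,

$$r(t)\le Ct\,r(t)+Ct\,(t^k+r(t))^\vartheta.$$

Thus $\hat r=r/t^k$ satisfies $\hat r\le C't^{1-k(1-\vartheta)}(1+\hat r)$. In both cases $1-\vartheta\le|p-2|$, so $r(t)=o(t^k)$, uniformly over all trajectories.

Let $u,u'$ be two trajectories. On the segment joining $u(t)$ and $u'(t)$ we now have $\|h\|\ge ct^k$, and (7) gives

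$$\|\dot u-\dot u'\|\le Ct^{-k|p-2|}\|u-u'\|.$$

The coefficient is integrable at $0$, so Gronwall's inequality yields $u=u'$. □

**Theorem 4.2.** *If a simple singular state is repelling of order $k$ and $k|p-2|>1$, then a continuum of trajectories of (3) starts there.*

**Proof.** We introduce coordinates adapted to $\mathcal C=\{\Delta=0\}$ and verify (2).

*Step 1: coordinates.* The maps $z^1\mapsto\lambda_z$ and $z^1\mapsto\omega_z$ are submersions, and $\omega_s$ depends only on $x$. So $\mathcal C$ is a smooth manifold, of codimension $1$ in case (S1) and $q-2$ in case (S2). Choose tubular coordinates $u=\Gamma(\xi)+U(\xi)\nu$, where $\Gamma$ parametrizes $\mathcal C$ and the columns of $U$ form an orthonormal normal frame. Then

$$\|\nu\|=\operatorname{dist}(u,\mathcal C),\qquad\nabla\tfrac12\|\nu\|^2=U\nu,\qquad\Delta\asymp\|\nu\|^2.$$

By Taylor's formula, $\nabla\Delta(u)=\nabla^2\Delta(\Gamma(\xi))U\nu+O(\|\nu\|^2)$. The leading term is normal to $\mathcal C$, and $D\xi$ annihilates normal vectors on $\mathcal C$. Hence

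$$D\xi\,\nabla\Delta=O(\Delta),\qquad S:=\frac{\langle U\nu,\nabla\Delta\rangle}{\|\nu\|^2}\asymp1.$$

In both cases $M\Delta=O(\varrho)$. By (5), the field $V=-\nabla\Psi_p$ therefore satisfies

$$V_\xi=X_\xi+O(\varrho),\qquad\frac{\langle\nu,V_\nu\rangle}{\|\nu\|^2}=MS+O\!\left(\frac{\|X_\nu\|+\varrho}{\|\nu\|}\right). \tag{9}$$

*Step 2: the tangential bound.* Put $\gamma=1/(2-p)<k$ in case (S1) and $\gamma=kp/2>k$ in case (S2). Let $j=\min\{\gamma,k\}$, let $(\bar\xi,\bar\nu)$ be the coordinates of $\bar u$, and take

$$r_0=t^{j+1/2},\qquad r_1=c_1t^\gamma,\qquad r_2=c_2t^\gamma.$$

The constants $0<c_1<c_2$ are chosen in Step 3, and $\tau$ is chosen last. By hypothesis, $\bar\nu=O(t^k)$ in case (S1) and $\bar\nu=O(t^{k+1})$ in case (S2). So on $T(t)$ both $\|u-\bar u(t)\|$ and $\varrho$ are $O(t^j)$. Consequently

$$V_\xi-\dot{\bar\xi}=O(t^j)=o(\dot r_0),\qquad X_\nu=\dot{\bar\nu}+O(t^j).$$

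This proves the first inequality of (2) for small $t$.

*Step 3: the normal bounds.* On $\|\nu\|=ct^\gamma$, we must show that $\langle\nu,V_\nu\rangle/\|\nu\|^2$ exceeds $\gamma/t$ for $c=c_1$ and is less than $\gamma/t$ for $c=c_2$.

In case (S1), the error term in the second formula of (9) is $O(t^{k-1-\gamma})+O(1)=o(1/t)$. Since $\kappa<0$,

$$MS\asymp\|\nu\|^{p-2}=c^{p-2}/t,$$

with constants independent of $c$. It suffices to take $c_1$ small and $c_2$ large.

In case (S2), that error term is $O(t^{k-\gamma})=O(t^{-k(p-2)/2})$. On $T(t)$ we have $\|u-\bar u(t)\|=o(t^k)$. Therefore

$$t^{-k}(\lambda_z+\lambda_s)=a_z+a_s+o(1),\qquad(t^{-k}\varrho)^p=a_z^p+a_s^p+t^{-kp}\chi\Delta+o(1),$$

where $t^{-kp}\chi\Delta\asymp c^2$ with constants independent of $c$. Since $a_z^p+a_s^p<(a_z+a_s)^p$, formula (6) gives $M\ge c't^{-k(p-2)}$ for small $c=c_1$, and $M\le-c't^{-k(p-2)}$ for large $c=c_2$, with some $c'>0$. As $k(p-2)>1$, the term $MS$ dominates both the error and $\gamma/t$.

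Thus (2) holds on some interval $(0,\tau]$. Lemma 2.1 gives a trajectory with $\nu(\tau)=\nu^*$ for every $\|\nu^*\|\le c_1\tau^\gamma$. □

**Remark 4.1.** Two features of this proof are needed below.

(a) Suppose that $\nu$ is scalar, as it is when $q=3$. By (2), any trajectory that lies in $T(t)$ with $\pm\nu\ge c_1t^\gamma$ at one time $t\in(0,\tau]$ keeps both properties up to time $\tau$.

(b) The proof does not use that $X$ is a gradient. It applies to $\dot u=-\nabla\Psi_p(u)+Y(u)$ for any smooth $Y$, provided that $\bar u$ is computed from $X+Y$. Extra variables on which $\Psi_p$ does not depend may be appended to $\xi$. For given $k$, and given $a_z,a_s$ in case (S2), the constants $c_1,c_2$ do not depend on $Y$. The error terms depend on $Y$ only through bounds on finitely many derivatives. Hence one $\tau$ serves for a whole family in which $Y$ converges with all derivatives, the initial states converge to $u_0$, and the repelling condition holds with fixed $k$ and fixed $\kappa$ or $a_z,a_s$.

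We next show that repelling states exist for typical data. Consider

$$f(x)=\tfrac12x^TQx+c^Tx,\qquad-g(x)=Gx+g_0, \tag{10}$$

with $Q$ positive semidefinite, and set

$$B=\begin{bmatrix}Q&-A^T\\-A&0\end{bmatrix},\qquad\hat G=[\,G\ \ 0\,].$$

We use a rank condition of Kalman type:

$$[\,\hat G^T,\ B\hat G^T,\ \dots,\ B^{2k}\hat G^T\,]\ \text{ has full column rank}. \tag{11}$$

**Theorem 4.3.** *Let $\mathcal K$ be nonpolyhedral, and let $k$ be an integer with $k|p-2|>1$. If the data (10) satisfy (11), then the network (3) has a simple singular state of contact order $k$ that is repelling of order $k$. In particular, this state emits a continuum of trajectories.*

**Proof.** Order the blocks so that $n_1\ge3$. Choose a pair $(z_0,s_0)$ as in Definition 3.1. In case (S1), use Lemma 3.2 to make $\kappa<0$. With $\hat x=(x,y)$ and $\hat c=(c,b)$, the construction in Lemma 3.1 gives

$$\Psi^0=\tfrac12\|B\hat x+\hat c-\hat G^Tz\|^2+\psi^0(z,s),$$

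where $\psi^0$ is smooth near $(z_0,s_0)$. Put $\eta_i=\hat GB^i\hat x$, so that $s=\eta_0+g_0$. Along the flow of $X$,

$$\dot z=\eta_1+R(z,\eta_0),\qquad\dot\eta_i=-\eta_{i+2}+R_i(z,\eta_0),$$

for some smooth functions $R,R_i$. By induction on $i\ge1$,

$$\frac{d^i}{dt^i}(z,s)=(-1)^i(-\eta_{2i-1},\eta_{2i})+\text{a smooth function of }(z,\eta_0,\dots,\eta_{2i-2}). \tag{12}$$

By (11), the linear map $u\mapsto(z,\eta_0,\dots,\eta_{2k})$ is onto. Consider the map sending an initial state to the $k$-jet of $(z,s)$, that is, to its time derivatives of orders $0,\dots,k$. Since (12) is triangular, this map is a submersion and attains every jet based at $(z_0,s_0)$.

Prescribe the jet of the curve obtained from $(z_0,s_0)$ by adding $t^ke(-\omega)$ to both $z^1$ and $s^1$. Then $h(\bar u(t))$ equals $t^k+O(t^{k+1})$ in case (S1), and $(1,1,0)t^k+O(t^{k+1})$ in case (S2). Theorem 4.2 applies. □

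**Remark 4.2.** If $n\ge(2k+1)l$, then (11) holds for all $(Q,A,G)$ outside a proper algebraic set, and hence almost everywhere. Indeed, it suffices to find one triple for which a maximal minor is nonzero. Take $A=0$ and a diagonal $Q$ with distinct positive entries. Let the rows of $G$ be indicator vectors of disjoint sets of $2k+1$ indices. The Vandermonde determinant then gives (11).

With $m=0$, this example is strongly convex and $G$ has full row rank, so it satisfies Assumption 4.1 of [10]. Theorem 4.3 also shows that the constant $1$ in Theorem 4.1 cannot be increased.

**Theorem 4.4.** *Fix $\mathcal K$ and $p\in(1,4)$. The network (3) has a unique trajectory for every smooth problem (1) over $\mathcal K$ and every initial state if and only if $p=2$ or $\mathcal K$ is polyhedral.*

**Proof.** Necessity follows from Theorem 4.3 and Remark 4.2.

For sufficiency, we first show that on each block $\psi_p+C\|\cdot\|^2$ is convex for some $C$. If $p=2$, this follows from Lemma 2.2(b). On $\mathcal K^2$, the function $\psi_p$ is half the sum of two scalar merit functions in the coordinates $z_1\pm z_2$, $s_1\pm s_2$. It remains to treat $\mathcal K^1$.

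The scalar function $\phi_p$ is convex, and off the axes

$$\nabla^2\psi_p=\nabla\phi_p\nabla\phi_p^T+\phi_p\nabla^2\phi_p.$$

This matrix is positive semidefinite unless $\phi_p<0$, which requires $z,s>0$. Suppose, by symmetry, that $0<z\le s$. Then $|\phi_p|\le z$, and

$$\|\nabla^2\phi_p\|=(p-1)\frac{(zs)^{p-2}(z^2+s^2)}{(z^p+s^p)^{2-1/p}}\le2(p-1)z^{p-2}s^{1-p}.$$

So every eigenvalue of $\nabla^2\psi_p$ is at least $-2(p-1)$ off the axes. The $C^1$ function $\psi_p+(p-1)\|\cdot\|^2$ is thus convex on every line other than the axes, and by continuity it is convex.

Composing with the smooth map $u\mapsto(z,s)$, we obtain on bounded sets

$$\langle\nabla\Psi_p(u)-\nabla\Psi_p(u'),u-u'\rangle\ge-C\|u-u'\|^2.$$

Gronwall's inequality for $\|u(t)-u'(t)\|^2$ gives uniqueness. □

Different branches might still have the same limit. The next result shows that the limit can also depend on the branch.

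**Theorem 4.5.** *For every $p\in(1,4)\setminus\{2\}$, there are a strictly feasible convex quadratic program over $\mathcal K^3\times\mathbb R_+^r$, for some $r$, and two trajectories of (3) with the same initial state that converge exponentially to KKT points with different primal parts.*

**Proof.** We start from a branching problem and add weakly coupled variables that record which branch was taken.

*Step 1: the base problem.* Consider $\min\frac12x^TQx$ subject to $Gx\in\mathcal K^3$, where $Q$ is positive definite and (11) holds with $k|p-2|>1$. Write $v=(x,z)$ and $\ell(v)=Qx-G^Tz$. The energy is

$$\Phi(v)=\tfrac12\|\ell(v)\|^2+\psi_p(z,Gx).$$

If $\Phi(v)=0$, then $x^TQx=z^TGx=0$, so $x=0$ and then $z=0$. Since $\Phi$ is positively homogeneous of degree two,

$$\langle\nabla\Phi(v),v\rangle=2\Phi(v)\ge c_0\|v\|^2\quad\text{for some }c_0>0. \tag{13}$$

Let $v_0$ be the state given by Theorem 4.3, and let $\mathcal T$ be the set of trajectories from $v_0$. They decay exponentially at a uniform rate, and $\mathcal T$ is compact under locally uniform convergence. In the notation of the proof of Theorem 4.2, define the disjoint compact sets

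$$\mathcal T^\pm=\{v\in\mathcal T: v(\tau)\in T(\tau),\ \pm\nu(v(\tau))\ge c_1\tau^\gamma\}.$$

*Step 2: functionals that distinguish the branches.* For $a>0$, $d\in\mathbb R^n$ and $v\in\mathcal T$, set

$$I_{a,d}(v)=\int_0^\infty\zeta|\zeta|^p\,dt,\qquad\text{where }\ \dot\zeta=-(1+a^2)\zeta+d^T\ell(v(t)),\quad\zeta(0)=1.$$

Each $I_{a,d}$ is continuous on $\mathcal T$. Variation of constants gives

$$\nabla_dI_{a,d}(v)\big|_{d=0}=\frac1{1+a^2}\int_0^\infty e^{-p(1+a^2)t}\ell(v(t))\,dt.$$

Suppose that all these functionals agree on $v,v'\in\mathcal T$. Uniqueness of the Laplace transform gives $\ell(v)=\ell(v')$. Since $\dot x=-Q\ell-G^T\nabla_s\psi_p$, we then have $x-x'=G^T\eta$ for some function $\eta$. Hence $QG^T\eta-G^T(z-z')=0$, and (11) forces $v=v'$.

By compactness of $\mathcal T^+\times\mathcal T^-$, there are therefore finitely many functionals $I_i=I_{a_i,d_i}$, $1\le i\le r$, such that every pair in this product is distinguished by one of them.

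*Step 3: the enlarged problem.* For $\varepsilon>0$, consider

$$\min_{x,\theta}\ \tfrac12x^TQx\quad\text{s.t.}\quad Gx\in\mathcal K^3,\quad\sigma_i:=1+a_i\theta_i+\varepsilon d_i^Tx\ge0\quad(1\le i\le r).$$

This problem is strictly feasible. Write the new multipliers as $\varepsilon\zeta_i$. The energy is

$$\tfrac12\Big\|\ell(v)-\varepsilon^2\sum_i\zeta_id_i\Big\|^2+\psi_p(z,Gx)+\sum_i\Big[\tfrac12(a_i\varepsilon\zeta_i)^2+\psi_p(\varepsilon\zeta_i,\sigma_i)\Big].$$

For a scalar $\lambda\to0$, and $\sigma$ in a compact subset of $(0,\infty)$,

$$\partial_1\psi_p(\lambda,\sigma)=\lambda+O(|\lambda|^p),\qquad\partial_2\psi_p(\lambda,\sigma)=\tfrac{p-1}p\lambda|\lambda|^p(\sigma^{-p}+o(1)).$$

So, as $\varepsilon\downarrow0$, the network takes the form

$$\begin{aligned}\dot v&=-\nabla\Phi(v)+O(\varepsilon^2\|\zeta\|),\\ \dot\zeta_i&=-(1+a_i^2)\zeta_i+d_i^T\ell(v)+o(1)\|\zeta\|,\\ \dot\theta_i&=-\tfrac{p-1}pa_i\varepsilon^{p+1}\zeta_i|\zeta_i|^p(\sigma_i^{-p}+o(1)),\end{aligned}\tag{14}$$

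uniformly for bounded $(v,\zeta)$ and $|a_i\theta_i|\le\frac12$.

Let $\mathbf 1=(1,\dots,1)$. Near $(v,\zeta,\theta)=(v_0,\mathbf 1,0)$, the field (14) equals $(-\nabla\Phi(v),0,0)+Y_\varepsilon$. Since each $\zeta_i>0$ there, $Y_\varepsilon$ is smooth. It converges with all derivatives to a field whose $v$-component is zero.

The jet map in the proof of Theorem 4.3 is a submersion. Hence there are $v_\varepsilon\to v_0$ such that the reference trajectory from $(v_\varepsilon,\mathbf 1,0)$ has exactly the $k$-jet of $(z,Gx)$ prescribed there. By Remark 4.1(b), there are a time $\tau'\in(0,\tau]$ independent of $\varepsilon$ and two trajectories $(v_\varepsilon^\pm,\zeta_\varepsilon^\pm,\theta_\varepsilon^\pm)$ from this state. At time $\tau'$ they lie in the corresponding set $T(\tau')$ and satisfy $\nu=\pm c_1(\tau')^\gamma$.

*Step 4: the limits.* Put $W=\|v\|^2+\delta\|\zeta\|^2$. If first $\delta>0$ and then $\varepsilon$ are small, (13) and (14) give $\dot W\le-c'W$, with $c'>0$ independent of $\varepsilon$. The last line of (14) then gives $\theta=O(\varepsilon^{p+1})$. So the trajectories never leave the region where (14) holds, and $\sigma_i\to1$ uniformly in time as $\varepsilon\downarrow0$. Both trajectories converge exponentially, to KKT points with zero multipliers and primal parts $(0,\theta_\varepsilon^\pm(\infty))$.

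Along a sequence $\varepsilon\downarrow0$, the curves $v_\varepsilon^\pm$ converge locally uniformly to some $v^\pm\in\mathcal T$. At time $\tau'$ these limits lie in the set $T(\tau')$ of the base problem, with $\nu=\pm c_1(\tau')^\gamma$. By Remark 4.1(a), $v^\pm\in\mathcal T^\pm$. Dominated convergence in (14) gives

$$\varepsilon^{-p-1}\theta_{\varepsilon,i}^\pm(\infty)\longrightarrow-\tfrac{p-1}pa_iI_i(v^\pm).$$

By Step 2, the two limits differ for some $i$. Hence $\theta_\varepsilon^+(\infty)\ne\theta_\varepsilon^-(\infty)$ for small $\varepsilon$ in this sequence. □

Uniqueness can be recovered by making a smoothing parameter part of the state, as is done for the natural residual in [9]. One must check that this parameter cannot vanish in finite time. On each block, put $z_\mu=(z^2+\mu^4\mathbf e)^{1/2}$ and replace $|z|^p+|s|^p$ by $w=z_\mu^p+s_\mu^p$. Add $\frac12\mu^2$ to the resulting energy, and call the sum $\hat\Psi_p(u,\mu)$. Its zeros are the pairs $(u,0)$ with $u$ a KKT point.

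**Proposition 4.1.** *For every $p>1$ and every initial state with $\mu(0)>0$, the gradient flow of $\hat\Psi_p$ has a unique trajectory, and this trajectory is defined on $[0,\infty)$.*

**Proof.** The energy is smooth for $\mu>0$. The spectral values of $z_\mu$ are at least $\mu^2$, so Lemma 2.2(c) gives

$$0\preceq\partial_\mu z_\mu^p=2p\mu^3z_\mu^{p-2}\preceq2p\mu z_\mu^{p-1}\preceq2p\mu\,w^{1-1/p}.$$

The same holds for $s_\mu$. By Lemma 2.2(c) and (d), $J(w)$ preserves the cone and maps $pw^{1-1/p}$ to $\mathbf e$. Thus $0\preceq\partial_\mu w^{1/p}\preceq4\mu\mathbf e$.

The residuals are bounded in terms of the initial energy, so $|\dot\mu|\le C\mu$ and $\mu(t)\ge\mu(0)e^{-Ct}$. Together with the analogue of (4), this keeps the trajectory in a compact subset of $\{\mu>0\}$ on every bounded time interval. □

## 5. Examples

The dimension bound in Remark 4.2 is sufficient for branching but not necessary. We verify this analytically for two small strongly convex problems, both with $g(x)=-x$ and no equality constraints.

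**Example 5.1.** Consider the first test problem of [10]:

$$\min\ e^{\|x-x^*\|^2}\quad\text{s.t.}\quad x\in\mathcal K^5,\qquad x^*=(3,0,1,2,-1).$$

*For $1<p<\frac53$, and in particular for $p=\frac32$, every neighborhood of the KKT point $(x^*,0)$ contains a state that emits a continuum of trajectories.*

Lemma 3.2 applies with $s^*=x^*$ and $\omega=(1,0,0,0)$. Put $x=x^*+\varepsilon\Xi$, $z=\varepsilon Z$ and $\delta=\varepsilon^{p-1}$. For bounded $\Xi$ and for $Z$ near $e(\omega)$, we have, with all derivatives,

$$\varepsilon^{-2}\Psi^0=\tfrac12\|2\Xi-Z\|^2+\tfrac12\|Z\|^2-\delta P(Z)+o(\delta),$$

where $P(Z)=\beta(Z)^p\langle Z,J((x^*)^p)e(\omega_z(Z))\rangle$. The reference flow is therefore

$$\dot\Xi=-4\Xi+2Z+o(\delta),\qquad\dot Z=2\Xi-2Z+\delta\nabla P(Z)+o(\delta).$$

Start it at $Z=e(\omega)$ and $\Xi=a\,e(\omega)+\delta\theta\,e(-\omega)$, with real parameters $a,\theta$. In the limit $\delta=0$ we have $Z(t)=\beta(t)e(\omega)$, where $\beta(0)=1$ and $\dot\beta(0)=2a-2$.

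Let $\Lambda$ and $\Theta$ be the $e(-\omega)$-coefficients of the terms of order $\delta$ in $Z$ and $\Xi$. Then $\lambda_z(Z(t))/\delta\to\Lambda(t)$ in $C^2$, locally uniformly in $(a,\theta)$, and

$$\dot\Theta=-4\Theta+2\Lambda,\qquad\dot\Lambda=2\Theta-2\Lambda+2\kappa_0\beta^p,\qquad\Theta(0)=\theta,\quad\Lambda(0)=0.$$

Hence

$$\dot\Lambda(0)=2(\theta+\kappa_0),\qquad\ddot\Lambda(0)=-8\theta-2\dot\Lambda(0)+4p\kappa_0(a-1).$$

This is an invertible affine function of $(a,\theta)$, and it vanishes at $(1-2/p,-\kappa_0)$. By Brouwer degree, for every small $\varepsilon$ some nearby parameters give $\lambda_z(\bar u(t))=O(t^3)$. Lemma 3.2 gives $\kappa<0$, so the state is repelling of order $3$. Since $3(2-p)>1$, Theorem 4.2 applies.

**Example 5.2.** Consider

$$\min\ \tfrac18x_1^2+\tfrac14(x_2^2+x_3^2)+\tfrac34x_1+\tfrac12x_2\quad\text{s.t.}\quad x\in\mathcal K^3.$$

*For every $p\in(\frac52,4)$, and in particular for $p=3$ and $p=\frac72$, the state $x=z=(1,1,0)$ emits a continuum of trajectories.*

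Here $Q=\operatorname{diag}(\frac14,\frac12,\frac12)$. Let $e_\pm=\frac12(1,\pm1,0)$, and let $[v]_-$ denote the $e_-$-coefficient of $v$. The given state is of type (S2), with $x=z=2e_+$ and $L=0$.

By reflection symmetry, the reference trajectory stays in the subspace $x_3=z_3=0$. There $\omega_z=\omega_s$, and

$$\Psi^0=\tfrac12\|L\|^2+\tfrac14\phi_p(\beta,\alpha)^2+\tfrac14(\lambda_z+\lambda_s)^2.$$

It follows that

$$\dot\lambda_z=[L]_--\lambda_z-\lambda_s,\qquad\dot\lambda_s=-[QL]_--\lambda_z-\lambda_s.$$

Both derivatives vanish at $t=0$. With $a=(2-2^{1/p})^2>0$, we have $\dot x(0)=\dot z(0)=-ae_+$, so $\dot L(0)=a(I-Q)e_+$. Therefore

$$\ddot\lambda_z(0)=a[(I-Q)e_+]_-=\frac a8,\qquad\ddot\lambda_s(0)=-a[(Q-Q^2)e_+]_-=\frac a{32}.$$

The state is repelling of order $2$. Since $2(p-2)>1$, Theorem 4.2 applies.

## 6. Concluding remarks

On a nonpolyhedral product of second-order cones, $p=2$ is the only exponent in $(1,4)$ for which the initial state of the generalized FB network always determines the trajectory. For every other exponent, branching occurs in almost all quadratic programs with sufficiently many variables, and in suitable problems it changes the optimal solution returned. Lyapunov arguments that apply to every trajectory are unaffected. Arguments that rely on a flow map need $p=2$, an additional hypothesis, or a modification such as Proposition 4.1.

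The branching states constructed here lie in a set of measure zero. We have not determined whether the initial states whose trajectories later reach such a state can have positive measure. We have also not treated the borderline $k|p-2|=1$, nonrepelling states above this threshold, or singular states that are not simple. These cases would be needed to find the exact range of $p$ that gives uniqueness for one prescribed problem.
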